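\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bGamma}{\bm{\Gamma}}
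\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ladder}{\texttt{Ladder-LSVI}}
\newcommand{\guard}{\texttt{Guarded-Cover}}

\title{Variance-Aware Reinforcement Learning in Linear MDPs\\ with Small Burn-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit variance-dependent regret in episodic time-inhomogeneous linear Markov decision processes (MDPs) with dimension $d$, horizon $H$, action set $\cA$ and $K$ episodes. \citet{zhao2026} proved the bound $\tO(d\sqrt{H\Var_K}+d^5H^4)$, where $\Var_K$ is the smaller of the realized cumulative variances of the optimal and the played value functions. Let $\ell=\min\{d,1+\ln|\cA|\}$. In the same setting we obtain
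\[
 \Regret(K)=\tO\big(d\sqrt{H\Var_K}+d^2\ell H^3\big).
\]
When the initial states are i.i.d., a second algorithm achieves
\[
 \Regret(K)=\tO\big(\sqrt{d\ell H\Var_K}+d\ell H^3\big).
\]
With polynomially many actions, both terms of the second bound have the optimal dependence on $d$, and its remainder is within $\tO(H)$ of a lower bound. Both algorithms run in time $\tO(d^2\ell H^2|\cA|K)$. The first replaces monotone value updates by a ladder of increasingly optimistic value functions with sketched bonuses. The second explores by multiplicative weights under a random stopping rule and uses no covering of value functions.
\end{abstract}

\section{Introduction}

In a linear MDP \citep{jin2020}, transitions and rewards are linear in a known $d$-dimensional feature map. The worst-case regret grows as $d\sqrt{H^3K}$ for large $K$, and polynomial-time algorithms attain this rate \citep{zhou2021,he2023,agarwal2023}. A variance-dependent bound replaces the factor $H^2K$ under the root by the variance that the learner actually meets. It is therefore much smaller when the environment is nearly deterministic.

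The strongest such bound that we know of is due to \citet{zhao2026}. Their algorithm \texttt{VA-LSVI-UCB++} has regret $\tO(d\sqrt{H\Var_K}+d^5H^4)$, which removed a $K^{1/4}$ term from the bounds of \citet{li2023} and \citet{huang2023}. The remainder $d^5H^4$ is the entire bound in a deterministic MDP, and in the worst case it dominates until $K\approx d^8H^5$. Much of it comes from uniform convergence. The value estimates are running minima of $\tO(dH)$ functions, each containing a $d\times d$ matrix, so their class has metric entropy $\tO(d^3H)$. This leads to the following question:
\begin{center}
\emph{How much of this overhead can a polynomial-time, variance-adaptive algorithm avoid?}
\end{center}

\begin{table}[t]
\centering
\caption{Regret of polynomial-time algorithms for time-inhomogeneous linear MDPs with rewards in $[0,1]$, up to logarithmic factors. Here $\ell=\min\{d,1+\ln|\cA|\}$, and $\Var_K$ is defined in \eqref{eq:var}.}
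\label{tab:main}
\vspace{4pt}
\small
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm} & \textbf{Leading Term} & \textbf{Remainder} & \textbf{Initial States}\\
\midrule
\texttt{LSVI-UCB++} \citep{he2023} & $d\sqrt{H^3K}$ & $d^7H^8$ & arbitrary\\
\texttt{UE-CCE-LSVI} \citep{li2026} & $d\sqrt{H^3K}$ & $d^6H^5$ & arbitrary\\
\texttt{VA-LSVI-UCB++} \citep{zhao2026} & $d\sqrt{H\Var_K}$ & $d^5H^4$ & arbitrary\\
\midrule
\ladder{} (Theorem~\ref{thm:one}) & $d\sqrt{H\Var_K}$ & $d^2\ell H^3$ & arbitrary\\
\guard{} (Theorem~\ref{thm:two}) & $\sqrt{d\ell H\Var_K}$ & $d\ell H^3$ & i.i.d.\\
Lower bound (Proposition~\ref{prop:lower}) & & $dH^2$ & fixed\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main contributions.}
We give two algorithms, which Table~\ref{tab:main} compares with earlier work.
\begin{itemize}
\item \textbf{A smaller remainder under the same assumptions.} \ladder{} keeps the leading term of \citet{zhao2026} and has remainder $\tO(d^2\ell H^3)$. This gains a factor $d^3H$ for polynomially many actions and $d^2H$ for every action set. The running time also improves.
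\item \textbf{Optimal dimension dependence for i.i.d.\ initial states.} For polynomially many actions, \guard{} has regret $\tO(\sqrt{dH\Var_K}+dH^3)$. This gains $\sqrt d$ in the leading term and $d^4H$ in the remainder. Neither power of $d$ can be lowered.
\end{itemize}
We do not determine the optimal power of $H$ in the remainder. It lies between two and three.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$ and $\|\xb\|_{\bSigma}^2=\xb^\top\bSigma\xb$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$, and $\bSigma^+$ is the pseudo-inverse. For a measure $\rho$, $\rho(f)$ is the integral of $f$. The symbol $\tO$ hides powers of $\ln(2dHK/\delta)$ and no dependence on $|\cA|$.

\section{Related Work}

\paragraph{Value iteration in linear MDPs.}
From \citet{he2023} and \citet{zhao2026} we take variance-weighted regression and the splitting of each target, including the squared one, around $V^*$. The uncertainty term in our weights is from \citet{zhou2022}. Bounding future estimates by an over-optimistic function, and occasionally switching to its greedy policy, is an idea of \citet{hu2022} and \citet{agarwal2023}. \citet{li2026} use a related envelope in linear Markov games, which include linear MDPs. Our ladder iterates this idea over logarithmically many levels and switches at random times. Covering test directions to obtain Bernstein-type confidence sets appears in \citet{zhang2021} and \citet{wagenmaker2022}. \citet{ash2022} approximate elliptical bonuses by random linear functions to save computation, whereas we do so to reduce metric entropy. Our escape operator is a soft form of the device in \texttt{R-max} \citep{brafman2002}.

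\paragraph{Fresh samples and policy optimization.}
In linear bandits with few actions and oblivious contexts, independent samples reduce the factor $d$ to $\sqrt d$ \citep{auer2002,chu2011}. With adaptive action sets of size $2\le A\le d$ and $T\ge d^2$ rounds, \citet{jin2026} proves a lower bound $\Omega(A^{1/4}\sqrt{dT})$. This suggests that some restriction on the initial states is needed in Theorem~\ref{thm:two}. Our second algorithm runs an experts algorithm at every state \citep{evendar2009}, with an update in the style of \texttt{Prod} \citep{cesa2007}. Policy covers with Monte Carlo evaluation were used by \citet{agarwal2020} and \citet{zanette2021}, bonuses that pay for estimator variance by \citet{luo2021}, and on-policy batches by \citet{zhong2023}. Our refinement phase adapts the truncated variance-reduced value iteration of \citet{jin2024} and the monotonicity technique of \citet{sidford2018}. Both were designed for tabular MDPs with a generative model.

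\section{Preliminaries}

\paragraph{Episodic time-inhomogeneous MDPs.}
An MDP has a measurable state space $\cS$, a finite action set $\cA$, unknown kernels $\PP_h(\cdot\mid s,a)$ and known rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. For bounded $f$, let $[\PP_hf](s,a)$ and $[\VV_hf](s,a)$ be the mean and variance of $f(s')$ under $s'\sim\PP_h(\cdot\mid s,a)$. The value of a policy is $V^\pi_h$. The optimal values satisfy $Q^*_h=r_h+\PP_hV^*_{h+1}$ and $V^*_h=\max_aQ^*_h(\cdot,a)$. All value functions vanish at stage $H+1$. We often drop the stage index, so that $\PP f$ at stage $h$ means $\PP_hf_{h+1}$.

\begin{definition}[Linear MDP, \citealt{jin2020}]
\label{def:linear}
There is a known map $\bphi:\cS\times\cA\to\RR^d$ with $\|\bphi\|_2\le1$ such that $\PP_h(\cdot\mid s,a)=\langle\bphi(s,a),\bm\theta_h(\cdot)\rangle$ and $r_h(s,a)=\langle\bphi(s,a),\bm\mu_h\rangle$. Here $\|\bm\mu_h\|_2\le\sqrt d$, and $\bm\theta_h$ is a vector of signed measures with $\|\int f\,\mathrm d\bm\theta_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded measurable $f$.
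\end{definition}

Thus $\PP_hf$ is linear in $\bphi$, with a coefficient vector of norm at most $\sqrt d\,\|f\|_\infty$.

\paragraph{Learning protocol, regret, and trajectory variances.}
In episode $k$ the learner receives an initial state $s^k_1$, runs a policy $\pi^k$ and observes its trajectory $(s^k_h,a^k_h)_h$. The initial states are \emph{arbitrary} if they may depend on the whole past. They are \emph{i.i.d.} if each is drawn afresh from an unknown law $\nu_1$, which covers a fixed initial state. Let $\Regret(K)=\sum_k(V^*_1-V^{\pi^k}_1)(s^k_1)$ and $\Var_K=\min\{\Var^*_K,\Var^\pi_K\}$, where
\begin{equation}
\label{eq:var}
 \Var^*_K=\sum_{k,h}[\VV_hV^*_{h+1}](s^k_h,a^k_h),\qquad
 \Var^\pi_K=\sum_{k,h}[\VV_hV^{\pi^k}_{h+1}](s^k_h,a^k_h).
\end{equation}
Our first algorithm draws a deterministic Markov policy in each episode. The second plays randomized policies with one bit of memory, and there $V^{\pi^k}_{h+1}$ is the continuation value given the current bit.

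\section{The Proposed Algorithms}
\label{sec:alg}

\subsection{Shared Components}
\label{sec:shared}

Both algorithms replace $r_h$ by $(r_h-1)/H$, so that rewards are nonpositive and values lie in $[-1,0]$. They also partition $[-1,1]^d$ into cubes of side $1/(2dHK)$ and keep, at each state, only the first action whose feature lies in each cube. At most $A=\min\{|\cA|,(4dHK)^d\}$ actions remain per state. The algorithms and their analyses refer to this \emph{reduced MDP}, and Lemma~\ref{lem:reduce} translates the bounds back. For a large absolute constant $C_0$, let
\[
 \iota_0=\lceil C_0\ln(2dHK/\delta)\rceil,\qquad
 \iota=\iota_0+\lceil\ln A\rceil=\tO(\ell),\qquad \zeta=e^{-\iota_0/2}.
\]
For $c\in\RR$ and a function $u=u_h(s,a)\in[0,1]$, define the \emph{escape operator}
\begin{equation}
\label{eq:T}
 \cT^c_uf=r+cu+(1-u)\PP f=r+\PP f+u\,(c-\PP f).
\end{equation}
It describes a step that ends the episode with payoff $c$ with probability $u$. Given estimates $\hat\PP f$ and $\hat\PP(f^2/2)$ for a function with values in $[-1,0]$, put
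\[
 \hat\VV f=\Big[\,2\hat\PP(f^2/2)-[\hat\PP f]_{[-1,0]}^2\Big]_{[0,1]}.
\]
If both estimates have error at most $e$, then $|\hat\VV f-\VV f|\le4e$. An undefined operation, such as division by zero, returns a fixed default. The analysis shows that with high probability this convention is never used.

\subsection{A Ladder of Optimistic Value Functions}

\ladder{} (Algorithm~\ref{alg:one}) has levels $j=0,\dots,\iota_0$ and parameters
\[
 c_j=4j,\quad \kappa=4\iota_0+5,\quad \lambda=\frac1{d\kappa^2},\quad
 \beta=100\kappa\sqrt{d\iota_0},\quad \gamma=\kappa\beta\iota,\quad p=108\kappa^2\iota .
\]
A stored sample $i$ has a feature $\bphi_i$, a next state $s_i'$, a level and a weight $\sigma_i^2$. For $j<\iota_0$, let $\bSigma^j_h=\lambda\mathbf I+\sum_i\sigma_i^{-2}\bphi_i\bphi_i^\top$, where the sum is over stage-$h$ samples of level \emph{at least} $j$.

An update freezes a copy $\bar\bSigma^j=\mathbf C\mathbf C^\top$ of each matrix, with Cholesky factor $\mathbf C$. It draws a fresh $p\times d$ matrix $\bPi$ with independent uniform entries $\pm p^{-1/2}$ and sets $\bGamma^j=(1-\frac1{3\kappa})^{-1/2}\bPi\mathbf C^{-1}$. The exact and sketched widths are
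\[
 u^j=\min\{1,\beta\|\bphi\|_{(\bar\bSigma^j)^{-1}}\},\qquad
 \hat u^j=\min\{1,\beta\|\bGamma^j\bphi\|_2\}.
\]
At stage $1$ we take $\hat u^j=u^j$ instead. At the top level we take $u^{\iota_0}=\hat u^{\iota_0}\equiv1$. Let $\hat\PP^jf=\bphi^\top(\bar\bSigma^j)^{-1}\sum_i\sigma_i^{-2}\bphi_if(s_i')$, summed over the samples in $\bar\bSigma^j$. Going backward in $h$, the update computes
\begin{equation}
\label{eq:Qj}
 Q^j=\big[\,r+(c_j+1)\hat u^j+(1-\hat u^j)\hat\PP^jV^j\,\big]_{[-1,c_j]},\qquad V^j=\max_aQ^j(\cdot,a),
\end{equation}
and it computes $\hat\VV V^0$ from $\hat\PP^0$. A sample collected at level $j<\iota_0$ receives the weight
\begin{equation}
\label{eq:sigma}
 \sigma^2=2\hat\VV V^0+2\iota\kappa^2\Delta+\gamma y+\frac1K,\qquad
 \Delta=(Q^{j+1}-Q^j)_+,\quad y=\|\bphi\|_{(\bar\bSigma^j)^{-1}},
\end{equation}
with all terms evaluated at its state-action pair.

\begin{algorithm}[t]
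\caption{\ladder}
\label{alg:one}
\begin{algorithmic}[1]
\FOR{episode $k=1,\dots,K$}
\STATE If $k=1$ or some $\det\bSigma^j_h\ge2\det\bar\bSigma^j_h$, perform the update \eqref{eq:Qj}.
\STATE Receive $s^k_1$. Draw independent $\xi_1,\dots,\xi_H$ with $\Pr(\xi_h\ge i)=(2H)^{-i}$ for $i=0,1,\dots$
\FOR{stage $h=1,\dots,H$}
\STATE Set $j_h=\min\{\iota_0,\xi_1+\dots+\xi_h\}$ and play $a^k_h\in\arg\max_aQ^{j_h}_h(s^k_h,a)$.
\STATE If $j_h<\iota_0$, store the transition with level $j_h$ and weight \eqref{eq:sigma}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarded Exploration and Truncated Value Iteration}

\guard{} (Algorithm~\ref{alg:two}) runs in epochs $m\le M=\lceil\log_2(2K)\rceil$, with parameters
\[
 \kappa_m=5(M-m)+48,\quad n_m=d2^m,\quad J=5\kappa_0H\iota,\quad
 \Lambda=\ln J,\quad G=2\lceil\log_2J\rceil+1.
\]
It maintains a lower estimate $L$, an upper estimate $V$, an over-optimistic estimate $U$, a fallback policy $\hat\pi$ and a width $u$. From these it derives a local scale $W(s)$, a price $D(s,a)\ge W(s)$ and a weight $\omega(s,a)$. Initially $\hat\pi$ is arbitrary and, for $h\in[H]$,
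\[
 L_h\equiv-\tfrac{H-h+1}H,\quad V_h\equiv0,\quad U_h\equiv\kappa_0+2,\quad u_h\equiv1,\quad
 W_h\equiv D_h\equiv\kappa_0,\quad \omega_h\equiv33\kappa_0^2.
\]
A superscript $m$ marks the value after epoch $m$. Inside epoch $m$, unprimed symbols have index $m-1$ and primed symbols have index $m$. In particular $\kappa=\kappa_{m-1}$ and $\kappa'=\kappa-5$.

\paragraph{Guarded policies, batches and blocks.}
The \emph{guarded} version of a randomized Markov policy $\pi$ proposes $a\sim\pi_h(\cdot\mid s)$ and accepts it with probability $W_h(s)/D_h(s,a)$. At the first rejection it plays $\hat\pi$ instead, and it follows $\hat\pi$ for the rest of the episode. Let $\chi_h=1$ if the first $h$ proposals are accepted and $\chi_h=0$ otherwise.

A \emph{batch} of epoch $m$ consists of $n_m$ fresh episodes of one guarded policy. Fix a stage $h$ and a weight function $\sigma^2>0$, and let $\bSigma=\sum_i\sigma_i^{-2}\bphi_i\bphi_i^\top$, summed over the episodes with $\chi_h=1$. The \emph{width} of the batch at $(s,a)$ is $\|\bphi(s,a)\|_{\bSigma^+}$ if $\bphi(s,a)$ lies in the range of $\bSigma$, and $\infty$ otherwise. Its \emph{estimate} for responses $y_i$ is $\bphi(s,a)^\top\bSigma^+\sum_i\sigma_i^{-2}\bphi_iy_i$. A \emph{block} is a list of batches. At each $(h,s,a)$ it reports the width and the estimate of its first batch of smallest width.

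\paragraph{Exploration.}
Start from the uniform policy $\pi_1$. Iteration $t\in[J]$ first collects $G$ \emph{pilot} batches of guarded $\pi_t$. Let $w_t$ be their largest width for the weight $\omega$, and $z_t$ their largest width for the weight $2\kappa D$. Put
\begin{equation}
\label{eq:bonus}
 b_t=\min\{u,\,6w_t/\sqrt H\},\qquad \varsigma_t=(\Lambda z_t/D)^2,\qquad \eta_t=\min\{1,256\varsigma_t\}.
\end{equation}
It then collects blocks $i=0,\dots,G$, each made of $G$ batches of guarded $\pi_t$. Along each of their episodes it computes the returns
\begin{equation}
\label{eq:return}
 Y_{H+1}=0,\qquad Y_h=\chi_h\big[\eta_tD+(1-\eta_t)\big(\kappa b_t+(1-b_t)Y_{h+1}\big)\big],
\end{equation}
with the functions evaluated at $(s_h,a_h)$. Let $\hat y_i$ be the stage-$h$ estimate of block $i$ for the responses $Y_{h+1}$ and the weight $2\kappa D$. Let $\hat x_i=\Lambda(\kappa b_t+(1-b_t)\hat y_i)/D$, and let $\bar x$ be the median of $\hat x_1,\dots,\hat x_G$. With $\Phi(x)=(1+e^{-1-x})^{-1}$, the update is
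\begin{equation}
\label{eq:prod}
 \pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\,\Phi(\tilde x_t(s,a)),\qquad
 \tilde x_t=\begin{cases}\Lambda,&\eta_t=1,\\
 \max\{-1,\,[\hat x_0]_{[\bar x-1/2,\,\bar x+1/2]}+2\varsigma_t\},&\eta_t<1.\end{cases}
\end{equation}
After $J$ iterations, the new width $u'$ is the pointwise $(J/\kappa_0)$-th smallest of $b_1,\dots,b_J$.

\paragraph{Refinement.}
A \emph{replay block} contains $4\kappa_0G$ fresh batches from each epoch $j\le m$. Each runs an independently and uniformly chosen one of the $J$ guarded policies of epoch $j$, with that epoch's guard, and uses the weight $\omega^{j-1}$.

Refinement tracks four sequences $f^{(0)}=0,f^{(1)},\dots,f^{(3H)}$ with $4\iota+1$ \emph{streams}. In round $i$, each stream collects one replay block and adds its estimate for the responses $(f^{(i)}-f^{(i-1)})(s_{h+1})$ to a running sum. The median of these sums is $\hat\PP f^{(i)}$. For $i\le H$, the four functions are $i/H$ times
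\[
 \tilde U=\min\{U,\kappa'+2\},\qquad \tilde V=V,\qquad \tilde L=L,\qquad \tilde V^2/2.
\]
For $i>H$ they are the current $\tilde U,\tilde V,\tilde L$ and $\tilde V^2/2$. Writing $\hat\cT^cf=r+cu'+(1-u')\hat\PP f$, the following update is applied at all stages simultaneously after each of the rounds $H,\dots,3H-1$:
\begin{equation}
\label{eq:tvi}
\begin{gathered}
 \tilde U\leftarrow\big[\max_a\hat\cT^{\kappa'+3}\tilde U\big]_{[\tilde U-2W/H,\,\tilde U]},\qquad
 \tilde V\leftarrow\big[\max_a\hat\cT^{1}\tilde V\big]_{[\tilde V-2W/H,\,\tilde V]},\\
 \tilde L\leftarrow\big[\max_a\hat\cT^{-2}\tilde L\big]_{[\tilde L,\,\tilde L+2W/H]}.
\end{gathered}
\end{equation}
The policy $\hat\pi'$ starts as $\hat\pi$. Whenever $\tilde L_h(s)$ strictly increases, $\hat\pi'_h(s)$ becomes the maximizing action. The final iterates are $U',V',L'$, and
\begin{equation}
\label{eq:derived}
 W'=\min\{U'-V',\kappa'\},\qquad D'=W'+(V'-\hat\cT^1V')_+,\qquad \omega'=2\hat\VV V'+33\kappa'D'.
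\end{equation}
All functions are stored through their regression coefficients and matrices, and are evaluated only at visited states.

\begin{algorithm}[t]
\caption{\guard}
\label{alg:two}
\begin{algorithmic}[1]
\FOR{epoch $m=1,2,\dots$, stopping after $K$ episodes in total}
\STATE For $t=1,\dots,J$, collect the pilot and the blocks of guarded $\pi_t$, and apply \eqref{eq:bonus}--\eqref{eq:prod}.
\STATE Set $u'$ to the pointwise $(J/\kappa_0)$-th smallest of $b_1,\dots,b_J$.
\STATE Run the $3H$ refinement rounds with the update \eqref{eq:tvi}, then apply \eqref{eq:derived}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

The statements in this section concern the original MDP. Running times count arithmetic operations and feature evaluations.

\begin{theorem}[Arbitrary Initial States]
\label{thm:one}
Let $\delta\in(0,1)$. In every linear MDP with arbitrary initial states, \ladder{} satisfies, with probability at least $1-\delta$,
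\[
 \Regret(K)=\tO\Big(d\sqrt{H\min\{\Var^*_K,\Var^\pi_K\}}+d^2\ell H^3\Big).
\]
It updates its value functions $\tO(dH)$ times and runs in time $\tO(d^2\ell H^2|\cA|K)$.
\end{theorem}

\begin{theorem}[I.I.D.\ Initial States]
\label{thm:two}
Let $\delta\in(0,1)$. In every linear MDP with i.i.d.\ initial states, \guard{} satisfies, with probability at least $1-\delta$,
\[
 \Regret(K)=\tO\Big(\sqrt{d\ell H\min\{\Var^*_K,\Var^\pi_K\}}+d\ell H^3\Big).
\]
It plays $\tO(\ell H)$ distinct policies and runs in time $\tO(d^2\ell H^2|\cA|K)$.
\end{theorem}

The proofs are in Appendices~\ref{app:one} and~\ref{app:two}. The next two statements are proved in Appendix~\ref{app:cor}.

\begin{corollary}[First-Order and Worst-Case Regret]
\label{cor:first}
Both theorems remain true with $\min\{\Var^*_K,\Var^\pi_K\}$ replaced by $H\sum_kV^*_1(s^k_1)$, and hence by $H^2K$.
\end{corollary}

\begin{proposition}[Lower Bound on the Remainder]
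\label{prop:lower}
Let $d\ge5$, $H\ge2$ and $K\ge dH$. Every algorithm has expected regret $\Omega(dH^2)$ on some deterministic linear MDP with a fixed initial state and fewer than $d$ actions.
\end{proposition}

\begin{remark}[Burn-In and Computation]
In the worst case, the leading term dominates once $K\ge d^2\ell^2H^3$ in Theorem~\ref{thm:one}, and once $K\ge d\ell H^3$ in Theorem~\ref{thm:two}. The threshold for \citet{zhao2026} is $d^8H^5$, and their running time is $\tO(d^4H^3|\cA|K)$. Since $\ell\le d$, both improve for every action set.
\end{remark}

\begin{remark}[Optimality]
Up to logarithms, the worst-case leading term $\sqrt{d\ell H^3K}$ of Theorem~\ref{thm:two} matches the tabular lower bound $\Omega(\sqrt{|\cS||\cA|H^3K})$ of \citet{domingues2021}, where $d=|\cS||\cA|$. For $\ell=d$ it matches the lower bound $\Omega(d\sqrt{H^3K})$ of \citet{zhou2021}. Deterministic MDPs have $\Var_K=0$, so Proposition~\ref{prop:lower} shows that no bound of this form has a remainder below $dH^2$, up to logarithms.
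\end{remark}

\section{Overview of Key Techniques}

\subsection{Monotonicity Across Levels}

A weight chosen now must bound the variance of every later target. Running minima guarantee this at the price of a large function class. In \ladder{}, level $j+1$ has less data and a larger escape payoff than level $j$, so its current value dominates all future values of level $j$ without any clipping. Each target is then described by one vector and one sketch, which have $\tO(d\ell)$ parameters in total.

The weights of level $j$ now depend on the error of level $j+1$, which must also be controlled. The learner climbs at rate about $1/H$ per step, so this error is at most $\tO(H)$ times the widths collected at level $j+1$. The top level has no data, but with high probability it is never reached. In the reduced MDP, the total width $B$ therefore satisfies $B\lesssim d\sqrt{H(\Var^*_K+\ell HB)}+d^2\ell H^2$.

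\subsection{Exploration with a Dimension-Free Number of Policies}

Fresh samples remove the need for covering, but a regression needs about $d$ samples. To keep the remainder linear in $d$, the number of exploration iterations cannot grow with $d$ when $\ell$ is fixed. The update \eqref{eq:prod} loses only $\mathcal O(\iota)$ per state in a logarithmic utility. That utility is concave, so Jensen's inequality carries the guarantee through the transitions, and $J=\tO(H\iota)$ iterations suffice.

The guard makes this argument work at every accuracy. Any guarded policy has mean regret $\tO(\nu_1(W_1))+1/K$, so exploration may ignore rewards. After division by $W$, all bonus values lie in $[0,1]$, so one step size serves every state.

\subsection{Truncated Refinement}

Backward value iteration with separate data for each stage would lose a factor $H$. In \eqref{eq:tvi}, each iterate moves by at most $2W/H$. Each increment therefore has variance at most $\omega/H^2$, and all $3H$ rounds together have variance of order $\omega/H$. The iteration still converges in $2H$ updates, because it stays below a barrier that moves at the permitted speed.

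\section{Conclusion and Future Work}

We reduced the remainder of variance-dependent regret in linear MDPs from $d^5H^4$ to $d^2\ell H^3$. For i.i.d.\ initial states we reduced it to $d\ell H^3$ and also improved the leading term. Two questions remain. A remainder of order $d\ell H^2$ would remove the burn-in entirely, as \citet{zhang2024} did for tabular MDPs, and we do not know whether it is attainable. We also do not know the optimal dependence on $d$ when there are few actions and the initial states depend on the history.

\appendix

\section{Analysis of \ladder{} and Proof of Theorem~\ref{thm:one}}
\label{app:one}

In all appendices, $\poly$ denotes a fixed polynomial in $d,H,K,\iota_0$ that may change from line to line. An event is \emph{negligible} if its probability is at most $\poly\cdot\zeta$. For $C_0$ large enough, $\poly\cdot\zeta\le\delta$ for each such polynomial that occurs. We write $\Gap_K=\sum_{k,h}(V^*_h(s^k_h)-Q^*_h(s^k_h,a^k_h))$. A sequence $F$ is a \emph{$(c,u)$-supersolution} if $F_h(s)\ge[\cT^c_uF](s,a)$ for all $h,s,a$. Lemma~\ref{lem:super} lists the basic properties of supersolutions. In this appendix $R^j=V^j-V^*$.

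\subsection{The Corrected Run}

Consider the \emph{corrected run}, in which $\hat u^j$ is projected onto $[u^j,\min\{1,(1+1/\kappa)u^j\}]$ before use. For an update of this run and a stage $h\ge2$, let $\cB$ be the set of states at which the projection changes some value. The matrix $\bPi$ is independent of the past. By Lemma~\ref{lem:jl} with $\varepsilon=1/(3\kappa)$ and a union bound over actions and levels, each fixed state lies in $\cB$ with conditional probability at most $2\iota_0\zeta^2$.

This bound applies to each previously visited state, and Lemma~\ref{lem:except} handles the later ones. Hence, outside a negligible event, every such $\cB$ has $\nu_h(\cB)\le\zeta$ and contains no state visited at stage $h$. On this event the true and corrected runs, driven by the same randomness, produce the same trajectories. Since $\Gap_K$ and $\Var^*_K$ depend only on trajectories, we may analyze the corrected run.

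\subsection{Concentration and the Ordering of the Levels}

\begin{lemma}
\label{lem:ladder}
Outside a negligible event, every update satisfies, at all stages and levels,
\begin{equation}
\label{eq:sand}
 \cT^{c_j}_{u^j}V^j\le Q^j\le\cT^{c_j+3}_{u^j}V^j,\qquad 0\le R^0\le R^1\le\dots\le R^{\iota_0}\le\kappa,
\end{equation}
and every stored sample satisfies
\begin{equation}
\label{eq:sigup}
 \sigma^2\le4\VV V^*+6\iota\kappa^2\Delta+1/K+2\gamma y.
\end{equation}
\end{lemma}

\begin{proof}
We prove, by induction over the updates and backward over the stages, that
\begin{equation}
\label{eq:conf}
 |\hat\PP^jf-\PP f|\le\beta\|\bphi\|_{(\bar\bSigma^j)^{-1}}
 \quad\text{for }f=V^j,\ j<\iota_0,\quad\text{and for }f=(V^0)^2/2,\ j=0.
\end{equation}
Steps 1 and 2 derive consequences of \eqref{eq:conf}. Step 3 closes the induction.

\emph{Step 1: the ordering.} Suppose \eqref{eq:conf} holds at stage $h$ and $V^j_{h+1}\ge V^*_{h+1}$. Drop the level from $u,\hat u,c,V$. The expression inside the brackets in \eqref{eq:Qj} lies between $\cT^c_{\hat u}V$ and $\cT^{c+2}_{\hat u}V$. Since $-1\le V\le c$ and $0\le\hat u-u\le u/\kappa$, \eqref{eq:T} gives $\cT^c_{\hat u}V\ge\cT^c_uV$ and $\cT^{c+2}_{\hat u}V\le\cT^{c+3}_uV$. Also $-1\le Q^*\le\cT^c_uV\le c$, so the truncation preserves both bounds. This proves the first part of \eqref{eq:sand} and $V^j_h\ge V^*_h$.

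The exact widths increase with the level and decrease over time. Thus $V^{j+1}$ is a $(c_{j'}+3,u^{j'})$-supersolution for every $j'\le j$ and the width $u^{j'}$ of the same or any later update. Backward induction gives
\begin{equation}
\label{eq:future}
 V^*\le V^{j'}\text{ (same or later update)}\le V^{j+1}\qquad\text{for all }j'\le j.
\end{equation}
At a given stage, this uses the later update's bounds only from that stage onward. It implies the second part of \eqref{eq:sand}.

Next let $\tau=1-1/\kappa$, so that $\tau(c_{j+1}+1)-1\ge c_j+3$. We claim that $Q^j\le(1-\tau)Q^*+\tau Q^{j+1}$ within each update. If this holds at stage $h+1$, then at stage $h$
\[
 Q^j\le\cT^{c_j+3}_{u^j}V^j\le(1-\tau)\cT^{-1}_{u^j}V^*+\tau\cT^{c_{j+1}}_{u^j}V^{j+1}\le(1-\tau)Q^*+\tau Q^{j+1}.
\]
Consequently $\PP R^{j+1}\le Q^{j+1}-Q^*\le\kappa(Q^{j+1}-Q^j)$.

\emph{Step 2: the weights.} For a sample of level $j$, the last inequality gives $\PP(R^0)^2\le\PP(R^{j+1})^2\le\kappa^2\Delta$. By \eqref{eq:conf}, $|\hat\VV V^0-\VV V^0|\le4\beta y\le\gamma y/2$. Each of $\VV V^*$ and $\VV V^0$ is at most twice the other plus $2\PP(R^0)^2$. Substituting into \eqref{eq:sigma} proves \eqref{eq:sigup}, and also
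\begin{equation}
\label{eq:siglow}
 \VV V^*\le\sigma^2,\qquad \PP(R^{j+1})^2\le\sigma^2/\iota,\qquad \gamma y\le\sigma^2.
\end{equation}

\emph{Step 3: concentration.} Fix $h$ and $j<\iota_0$. Sums run over the stage-$h$ samples of level at least $j$, and $\PP_i,\VV_i$ denote evaluation at sample $i$. For a fixed vector $\zb$ and a fixed function $f$ with $|f|\le\kappa$, let $q_i=\sigma_i^{-2}\zb^\top\bphi_i$ if this is at most $1/(2\kappa)$ in absolute value, and $q_i=0$ otherwise. Then $q_i$ is known before $s_i'$ is drawn. By Lemma~\ref{lem:freedman}, with probability at least $1-e^{-N}$, at all times
\begin{equation}
\label{eq:test}
 \sum_iq_i\big(f(s_i')-\PP_if\big)\le\sum_iq_i^2\,\VV_if+N.
\end{equation}

An uncorrected function of the form \eqref{eq:Qj} depends on $(p+1)d$ parameters, namely a regression vector and $\bGamma^j$. The parameters are bounded by $\poly$, and the function is $\poly$-Lipschitz in them in the supremum norm. Take a $\zeta$-grid of these parameters and of the vectors $\zb$ with norm at most $\beta\iota/\sqrt\lambda$. Each coordinate takes at most $e^{\iota_0}$ values. By a union bound, outside a negligible event \eqref{eq:test} holds on the grid in two cases:
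\begin{enumerate}
\item[(a)] $f=V^*$ or $f=(V^*)^2/2$, with $N+1=3d\iota_0$;
\item[(b)] $f=V^j-V^*$ or $f=((V^0)^2-(V^*)^2)/2$, with $N+1=112\kappa^2d\iota\iota_0$.
\end{enumerate}
A corrected function agrees with an uncorrected one at all stored next states and outside a set of transition probability at most $\zeta$. Also $\sigma_i^{-2}\le K$. Passing to the nearest grid point therefore changes the two sides of \eqref{eq:test} by at most $\poly\cdot\zeta\le1$ in total, provided $|\sigma_i^{-2}\zb^\top\bphi_i|\le1/(4\kappa)$ for all $i$. Under this condition, \eqref{eq:test} holds for the actual functions with $N+1$ in place of $N$.

Now consider the current update at stage $h$. By the induction hypothesis, \eqref{eq:future} and \eqref{eq:siglow}, we have $\VV_if\le\upsilon\sigma_i^2$, with $\upsilon=1$ in case (a) and $\upsilon=1/\iota$ in case (b). For the squares, this uses that $x^2/2$ is $1$-Lipschitz on $[-1,0]$. Write $\bSigma=\bar\bSigma^j$ and $\eb=\sum_i\sigma_i^{-2}\bphi_i(f(s_i')-\PP_if)$. If $\eb\ne0$, take
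\[
 \zb=t\,\bSigma^{-1}\eb/\|\eb\|_{\bSigma^{-1}},\qquad t=\beta/(8\upsilon).
\]
Then $\|\zb\|_{\bSigma}=t$ and $|\sigma_i^{-2}\zb^\top\bphi_i|\le t y_i/\sigma_i^2\le t/\gamma\le1/(8\kappa)$. So \eqref{eq:test} gives $t\|\eb\|_{\bSigma^{-1}}\le\upsilon t^2+N+1$, and $\|\eb\|_{\bSigma^{-1}}\le\beta/4$ in both cases. Each target in \eqref{eq:conf} is a function of type (a) plus one of type (b), and the ridge bias is at most $\sqrt\lambda\,\kappa\sqrt d=1$. The regression error thus has $\bSigma$-norm at most $1+\beta/2\le\beta$, which proves \eqref{eq:conf}.
\end{proof}

\subsection{Regret Analysis}

In an episode, let $u_h=u^{j_h}_h(s_h,a_h)$. Let $\Delta_h$ be the quantity in \eqref{eq:sigma}, with $\Delta_h=0$ at the top level.

\begin{lemma}
\label{lem:climb}
Suppose the current functions satisfy \eqref{eq:sand}. Given these functions and $s_1$,
\[
 \EE\sum_h\big(V^*_h(s_h)-Q^*_h(s_h,a_h)\big)\le\kappa\,\EE\sum_hu_h,\qquad
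 \EE\sum_h\Delta_h\le4\kappa H\,\EE\sum_hu_h .
\]
\end{lemma}

\begin{proof}
At an action that is greedy for level $j$, \eqref{eq:sand} and \eqref{eq:T} give
\begin{equation}
\label{eq:step}
 R^j+(V^*-Q^*)=Q^j-Q^*\le\kappa u^j+\PP R^j.
\end{equation}
Levels only rise and $R^j$ increases with $j$. So \eqref{eq:step} telescopes to the first claim.

For the second claim, greediness gives $\Delta_h\le R^{j_h+1}_h(s_h)$ when $j_h<\iota_0$. Put $j_0=0$. Given $s_h$ and $j_{h-1}$, we have $\Pr(j_h=j+1)\ge\Pr(j_h=j)/(2H)$ for $j_{h-1}\le j<\iota_0$. Hence
\[
 \EE\sum_h\Delta_h\le2H\,\EE\sum_h\ind\{j_h>j_{h-1}\}R^{j_h}_h(s_h).
\]
By \eqref{eq:step}, $R^j_h(s)$ is at most $\kappa$ times the expected sum of $u^j$ from $(h,s)$ under the greedy policy of level $j$. After a jump to level $j$, the level stays there until the end with probability at least $(1-\frac1{2H})^H\ge\frac12$, independently of the transitions. The expected sum of widths collected at level $j$ after the jump is thus at least $R^j_h(s_h)/(2\kappa)$. Different jumps lead to different levels, so no width is counted twice.
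\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Since $\EE(3/2)^{\xi_h}\le1+1/H$, the top level is reached in some episode with probability at most $eK(2/3)^{\iota_0}$. This is at most $\delta/2$ for large $C_0$. Exclude this event, and take $C_0$ so large that the negligible events have total probability at most $\delta/2$.

Let $B$ be the sum of $u_h$ over all episodes and stages. Lemmas~\ref{lem:climb} and~\ref{lem:freedman} give
\begin{equation}
\label{eq:realized}
 \Gap_K=\tO(B+H),\qquad \sum_{k,h}\Delta_h=\tO(HB+H^2).
\end{equation}
For each sample put $x=y/\sigma$ and $\bar\sigma^2=4\VV V^*+6\iota\kappa^2\Delta+1/K$. By \eqref{eq:sigup}, $y^2\le x^2\bar\sigma^2+2\gamma x^2y$, so $y\le x\bar\sigma+2\gamma x^2$. Since $u_h=\min\{1,\beta y\}$ and $2\beta\gamma\ge1$,
\[
 u_h\le\beta\bar\sigma\min\{1,x\}+2\beta\gamma\min\{1,x^2\}.
\]
The update rule and Lemma~\ref{lem:ellip}, applied to each of the $H\iota_0$ matrices, give $\sum\min\{1,x^2\}=\tO(dH)$. By Cauchy--Schwarz and \eqref{eq:realized},
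\[
 B=\tO\Big(d\sqrt{H(\Var^*_K+\iota HB+\iota H^2)}+d^2\iota H\Big).
\]
Solving for $B$ yields $\Gap_K=\tO(d\sqrt{H\Var^*_K}+d^2\iota H^2)$. Lemma~\ref{lem:reduce} gives the regret bound.

Since $\sigma^2\ge1/K$, each determinant doubles $\tO(d)$ times, so there are at most $\min\{K,\tO(dH)\}$ updates. For each stage and level, an update costs $\mathcal O(pd^2)$ for the sketch and $\mathcal O(pd|\cA|K)$ for the targets. Acting and maintaining the Cholesky factors cost $\tO(d^2|\cA|)$ per step. The total is $\tO(d^2\ell H^2|\cA|K)$.
\end{proof}

\section{Analysis of \guard{} and Proof of Theorem~\ref{thm:two}}
\label{app:two}

We again use a \emph{corrected run}. Here each median $\hat\PP f^{(i)}$ is projected onto $[\PP f^{(i)}-u',\PP f^{(i)}+u']$ wherever $u'<1$. The running sums of the streams are not changed. In this run,
\begin{equation}
\label{eq:That}
 \cT^{c-1}_{u'}f\le\hat\cT^cf\le\cT^{c+1}_{u'}f
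\end{equation}
holds everywhere for every tracked $f$. Lemma~\ref{lem:couple} shows that the correction does not affect the trajectories. All other statements in this appendix concern the corrected run. Write
\[
 R=U-V^*,\qquad g=D-W,\qquad \epsilon_m=\nu_1(R^m_1).
\]
Widths are positive because $\bphi\ne0$ in a linear MDP. Hence $0<u'\le u$.

\subsection{Invariants of the Refinement}

\begin{lemma}
\label{lem:inv}
Initially and after every epoch, the following hold with the corresponding $\kappa$.
\begin{enumerate}
\item[\textup{(I1)}] $U\le\kappa+2$ is a $(\kappa+2,u)$-supersolution, and $V\le0$ is a $(0,u)$-supersolution.
\item[\textup{(I2)}] $-1\le L_h(s)\le[r+\PP L](s,\hat\pi_h(s))$.
\item[\textup{(I3)}] $V-V^*\le3R/\kappa$ and $V^*-L\le3R/\kappa$.
\item[\textup{(I4)}] $g\ge0$ and $V-\cT^2_uV\le g\le V-\cT^0_uV$.
\item[\textup{(I5)}] $0<R/2\le W\le R$, $\ V-V^{\hat\pi}\le W$, and $\kappa b+(1-b)\PP W\le D\le\kappa+1$ for all $0\le b\le u$.
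\item[\textup{(I6)}] $2\VV V+32\kappa D\le\omega\le4\VV V^*+38\kappa D$.
\end{enumerate}
Moreover $U'\le U$, and $U'\le F$ for every $(\kappa-1,u')$-supersolution $F$ with $V^*\le F\le U$.
\end{lemma}

\begin{proof}
\emph{(I1)--(I4) imply (I5).} Lemma~\ref{lem:super} gives $U,V\ge V^*$. At an optimal action, $U\ge\cT^{\kappa+2}_uV^*\ge V^*+\kappa u$, so $R>0$. By (I3), $R/2\le U-V\le R$, and $R\le\kappa+3\le2\kappa$. This gives the bounds on $W=\min\{U-V,\kappa\}$. By (I2), $L\le V^{\hat\pi}$, so $V-V^{\hat\pi}\le6R/\kappa\le W$. By (I4), $g\le V-Q^*\le1$, so $D\le\kappa+1$. By (I4) and (I1),
\[
 D\ge\min\{\kappa,\,U-\cT^2_uV\}\ge\min\{\kappa,\,\kappa u+(1-u)\PP(U-V)\}\ge\kappa u+(1-u)\PP W.
\]
The last expression increases with $u$ because $W\le\kappa$. This proves (I5).

The initial values satisfy (I1)--(I4) and (I6) directly. Assume all six properties before an epoch.

\emph{Supersolutions are preserved.} Let $(f,c)$ be $(\tilde V,0)$ or $(\tilde U,\kappa'+2)$. By Lemma~\ref{lem:super}, $f$ starts as a $(c,u')$-supersolution. If $f^+$ is the next iterate, then $f^+\le f$, and \eqref{eq:That} gives
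\[
 f^+\ge\min\{f,\max_a\hat\cT^{c+1}f\}\ge\max_a\cT^c_{u'}f\ge\max_a\cT^c_{u'}f^+.
\]
This proves (I1) and $U'\le U$. Property (I4) follows from (I1), \eqref{eq:derived} and \eqref{eq:That}. When $\tilde L_h(s)$ increases, its new value is at most $\cT^{-1}_{u'}\tilde L\le r+\PP\tilde L$ at the recorded action. Since $\tilde L$ never decreases, (I2) is preserved.

\emph{Upper barrier.} With $(f,c)$ as above, let $F$ be a $(c+2,u')$-supersolution with $V^*\le F\le U$. The function $U$ is also a $(c+2,u')$-supersolution, and so is every convex combination of $F$ and $U$. Put $\tau_n=[2-n/H]_{[0,1]}$. We claim that after $i$ updates
\[
 f_h\le F_h+\tau_{i+h}(U_h-F_h)\qquad\text{for all }h.
\]
This holds for $i=0$. For the induction step, \eqref{eq:That} gives $f^+_h\le\max\{f_h-2W_h/H,\ \max_a\cT^{c+2}_{u'}f\}$. The first term satisfies the bound with $\tau_{i+h+1}$ because $U-F\le R\le2W$. The second satisfies it by the claim at stage $h+1$ and the supersolution property. After $2H$ updates, $f\le F$.

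For $c=\kappa'+2$ we have $c+2=\kappa-1$, which proves the last assertion of the lemma. For $c=0$, Lemma~\ref{lem:super}(c) allows $F=V^*+3R'/\kappa'$. This proves the first half of (I3).

\emph{Lower barrier.} Let $F^0=V^*-3R/\kappa$ and $F^1=V^*-3R'/\kappa'$. At an optimal action, (I1) and $V^*\le0$ give $R\ge\kappa u'+(1-u')\PP R$ and $R'\ge\kappa'u'+(1-u')\PP R'$. So $F\le\cT^{-3}_{u'}F$ at optimal actions for $F=F^0$, for $F=F^1$, and for their convex combinations. We have $L\ge F^0$ and $F^1-F^0\le3R/\kappa\le2W$. Each update satisfies $\tilde L^+\ge\min\{\tilde L+2W/H,\max_a\cT^{-3}_{u'}\tilde L\}$. The same induction gives $\tilde L_h\ge\tau_{i+h}F^0_h+(1-\tau_{i+h})F^1_h$ after $i$ updates. Hence $L'\ge F^1$, which completes (I3).

\emph{The weight.} Property (I5) now holds for the new functions. We have $|\hat\VV V'-\VV V'|\le4u'$, and $8u'\le\kappa'D'$ by (I5). So $\omega'$ lies between $2\VV V'+32\kappa'D'$ and $2\VV V'+34\kappa'D'$. Finally $0\le V'-V^*\le W'$ gives $\VV V'\le2\VV V^*+2\kappa'D'$. This proves (I6).
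\end{proof}

\subsection{Accuracy of the Streams}

\begin{lemma}
\label{lem:couple}
Outside a negligible event, the true and corrected runs produce the same trajectories.
\end{lemma}

\begin{proof}
Fix an epoch $m$, a tracked sequence and a triple $(h,s,a)$.

\emph{Step 1: variance of the increments.} Fix $j\le m$, and in this step let $R,W,V,D,\omega,\kappa$ have index $j-1$. By Lemma~\ref{lem:inv}, the starting functions $\tilde U,\tilde V,\tilde L$ of epoch $m$ are within $R$ of $V^*$, and hence within $4W$ of $V$. Their variances are at most $2\VV V+32\PP W^2\le\omega$. Each later increment is at most $2W^{m-1}/H\le4W/H$ in absolute value. The map $x^2/2$ is $1$-Lipschitz on $[-1,0]$. So all four sequences satisfy $\VV(f^{(i)}-f^{(i-1)})\le\omega^{j-1}/H^2$ everywhere.

\emph{Step 2: replay blocks are narrow.} Call iteration $t$ of an epoch \emph{reliable} if a fresh batch of its guarded policy has $\omega$-width at most $w_t(s,a)$ with probability at least $1/2$. An unreliable iteration has all $G$ pilot widths strictly below the smallest median of their law. This has conditional probability at most $2^{-G}$. The number $N$ of unreliable iterations in an epoch thus satisfies $\EE e^N\le(1+2^{1-G})^J\le e$. With probability at least $1-Me^{1-\iota}$, we have $N\le\iota$ in every epoch up to $m$. Condition on such a history, up to the start of the refinement in epoch $m$.

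Suppose $u'=u^m_h(s,a)<1$, since otherwise nothing is corrected. Let $j$ be the first epoch with $u^j_h(s,a)=u'$. At least $J/\kappa_0$ of its iterations have $b_t\le u'<u^{j-1}$, and therefore $w_t\le u'\sqrt H/6$. At least half of these are reliable. A replayed batch of epoch $j$ has width at most $u'\sqrt H/6$ with probability at least $1/(4\kappa_0)$. Call a replay block \emph{good} if its width is at most $u'\sqrt H/6$. A block fails to be good with probability at most $e^{-G}\le1/(36H)$. Given the design of a good block, Step 1 and Lemma~\ref{lem:wls} show that its estimate is unbiased with variance at most $u'^2/(36H)$.

\emph{Step 3: the median.} For one stream, let $S_i$ be the error of its running sum after round $i$. Put $\Xi_i=1$ if one of its first $i$ blocks was not good, and otherwise put
\[
 \Xi_i=\min\Big\{1,\ \frac{S_i^2}{u'^2}+\frac{3H-i}{18H}\Big\}.
\]
By Step 2, $\Xi_i$ is a supermartingale with $\Xi_0=1/6$. In each round the streams are independent given the past. So the product of $1+3\Xi_i$ over the streams is a supermartingale with initial value $(3/2)^{4\iota+1}$. If the median has error above $u'$, at least half of the streams have $\Xi_i=1$, and the product is at least $2^{4\iota+1}$. This has probability at most $(3/4)^{4\iota+1}\le e^{-\iota}$.

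\emph{Step 4: coupling.} By a union bound over actions, a given median is corrected at a given state with probability at most $\poly\cdot\zeta^2$. The algorithm evaluates a median only at states visited after the round that defines it. By Lemma~\ref{lem:except}, outside a negligible event no corrected value is ever evaluated. The two runs then coincide.
\end{proof}

\subsection{The Cost of a Guarded Policy}

For a guarded policy, let $\rho_h(f)=\EE[\chi_hf(s_h,a_h)]$.

\begin{lemma}
\label{lem:guard}
Every guarded policy $\pi$ of epoch $m$ satisfies $\rho_h(D)\le\epsilon_{m-1}$ for all $h$, and
\[
 \nu_1(V^*_1-V^\pi_1)\le2\epsilon_{m-1}\ln(6\kappa_0K)+1/K.
\]
\end{lemma}

\begin{proof}
Let $\alpha=W/D$. Since $\alpha D=W$, we have $\rho_1(D)=\nu_1(W_1)\le\epsilon_{m-1}$. By (I5), $\rho_{h+1}(D)=\rho_h(\PP W)\le\rho_h(D)$.

Let $\cE(x)=2x\ln(6\kappa_0/x)$ with $\cE(0)=0$. It is concave and increasing on $[0,2\kappa_0]$, and $\cE(\kappa)\ge3$. Let $V^\pi_h$ be the value before any rejection. We show $V-V^\pi\le\cE(W)$ by backward induction. For an accepted action, (I4), $V^\pi\ge-1$, Jensen's inequality and (I5) give
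\[
 V-r-\PP V^\pi\le g+3u+(1-u)\PP(V-V^\pi)\le g+u\,\cE(\kappa)+(1-u)\cE(\PP W)\le g+\cE(D).
\]
After a rejection the loss is $V-V^{\hat\pi}\le W$. Now $\alpha g=(1-\alpha)W$ and $\alpha\cE(D)=\cE(W)+2W\ln\alpha$. So each proposal contributes at most
\[
 (1-\alpha)W+\alpha g+\alpha\cE(D)=\cE(W)+2W(1-\alpha+\ln\alpha)\le\cE(W).
\]
This completes the induction. Conclude with $V^*\le V$ and $\cE(x)\le2x\ln(6\kappa_0K)+1/K$.
\end{proof}

\subsection{Progress of the Exploration}

Fix an epoch. Given the pilot of iteration $t$, define backward in $h$
\[
 q^\circ_t=\frac{\kappa b_t+(1-b_t)\PP(Wv_t)}D,\qquad q_t=\eta_t+(1-\eta_t)q^\circ_t,\qquad
 v_t(s)=\sum_a\pi_t(a\mid s)q_t(s,a).
\]
By (I5), all three lie in $[0,1]$. By \eqref{eq:return} and the acceptance rule,
\begin{equation}
\label{eq:mean}
 \EE[Y_h\mid s_h=s,\ \chi_{h-1}=1]=W_h(s)v_{t,h}(s).
\end{equation}
Since $0\le Y_{h+1}\le\kappa+1$, the response at an accepted pair has mean $\PP(Wv_t)$, which is linear in $\bphi$, and second moment at most $2\kappa D$.

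The function $\Phi$ is increasing and concave on $[-1,\infty)$, with values in $[1/2,1]$. Define
\[
 \psi(x)=\frac{\ln\Phi(\Lambda x)-\ln\Phi(0)}{\ln\Phi(\Lambda)-\ln\Phi(0)}\qquad\text{for }x\in[0,1].
\]
The denominator is at least $1/4$. The function $\psi$ is concave and increasing, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(x)\le2\Lambda x$.

\begin{lemma}
\label{lem:prod}
For each fixed $(h,s,a)$, with probability at least $1-2e^{4-\iota}$,
\[
 \sum_{t=1}^J\psi(v_t(s))\ge\sum_{t=1}^J\psi(q^\circ_t(s,a))-12\iota .
\]
\end{lemma}

\begin{proof}
Fix $t$ and an action at $s$, drop the index $t$, and let $x^\circ=\Lambda q^\circ$. Say that the evaluation \emph{fails} if $\eta<1$ and either some block has width above $z$ or $|\bar x-x^\circ|>1/4$.

By exchangeability, the $G$ batches of a block are all wider than the $G$ pilot batches with probability at most $\binom{2G}G^{-1}\le2^{-G}$. Given the pilot and designs of width at most $z$, Lemma~\ref{lem:wls} shows that the $\hat x_i$ are independent with mean $x^\circ$ and variance at most $\varsigma$. If $\eta<1$, each is off by more than $1/4$ with probability at most $16\varsigma\le1/16$. The median is then off with probability at most $2^G16^{-G/2}=2^{-G}$. So failure has probability at most $(G+2)2^{-G}\le1/J$.

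Condition on the pilot, all stage-$h$ designs and the responses of blocks $1,\dots,G$, and assume there is no failure. We claim that
\begin{equation}
\label{eq:two}
 \EE\frac1{\Phi(\tilde x)}\le\frac1{\Phi(x^\circ)},\qquad \EE\,\Phi(\tilde x)\le\Phi(\Lambda q)+\frac1J.
\end{equation}
If $\eta=1$, then $\tilde x=\Lambda=\Lambda q\ge x^\circ$ and both bounds hold. Otherwise let $\xi=\hat x_0-x^\circ$. Then $\tilde x=x^\circ+\xi'+2\varsigma$, where $\xi'$ is the projection of $\xi$ onto an interval that contains $[-\frac14,\frac14]$ and lies in $[-\frac34,\frac34]$. We have $|\xi'|\le|\xi|$ and $|\xi'-\xi|\le(|\xi|-\frac14)_+\le\xi^2$. Hence $|\EE\xi'|\le\varsigma$ and $\EE\xi'^2\le\varsigma$.

It follows that $\EE e^{-\xi'}\le1+2\varsigma\le e^{2\varsigma}$, which gives the first bound because $1/\Phi(x)=1+e^{-1-x}$. By concavity, $\EE\Phi(\tilde x)\le\Phi(x^\circ+3\varsigma)$. If $x^\circ\le\Lambda-1$, then $\Lambda q=x^\circ+\eta(\Lambda-x^\circ)\ge x^\circ+3\varsigma$. If $x^\circ>\Lambda-1$, then $1-\Phi(\Lambda q)\le e^{-\Lambda}=1/J$. This proves \eqref{eq:two}.

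Let $\bar\Phi_t=\sum_{a'}\pi_t(a'\mid s)\Phi(\tilde x_t(s,a'))$. Combining \eqref{eq:two}, the failure bound, concavity and $\frac12\le\Phi\le1$, each of the ratios
\[
 \frac{\Phi(\Lambda q^\circ_t(s,a))}{\Phi(\tilde x_t(s,a))}\qquad\text{and}\qquad\frac{\bar\Phi_t}{\Phi(\Lambda v_t(s))}
\]
has expectation at most $1+4/J$ given the earlier iterations. By Markov's inequality, the product of each over $t$ exceeds $e^\iota$ with probability at most $e^{4-\iota}$. By \eqref{eq:prod},
\[
 \prod_t\frac{\Phi(\tilde x_t(s,a))}{\bar\Phi_t}=\frac{\pi_{J+1}(a\mid s)}{\pi_1(a\mid s)}\le A\le e^\iota.
\]
Multiply the three products, take logarithms and divide by the denominator of $\psi$.
\end{proof}

Let $\cV_m$ be the expectation of $\sum_h[\VV V^*](s_h,a_h)$, averaged over the $J$ guarded policies of epoch $m$.

\begin{lemma}
\label{lem:contract}
Outside a negligible event, every epoch satisfies
\[
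 \epsilon_m\le\tfrac14\epsilon_{m-1}+\tO\Big(\sqrt{d\cV_m/n_m}+dH/n_m\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a supersolution.} Let $\cB_h$ be the set of states at which Lemma~\ref{lem:prod} fails for some action. By Lemma~\ref{lem:except} we may assume $\nu_h(\cB_h)\le\zeta$ for all $h$. Put $\bar\psi=\frac1J\sum_t\psi(v_t)$ and $e_0=12\iota/J$.

Since $\PP(Wv_t)\le\kappa$, we have
\[
 q^\circ_t\ge\frac{\kappa u'\ind\{b_t\ge u'\}+(1-u')\PP(Wv_t)}D.
\]
By (I5) with $b=u'$, the right side is a convex combination of the values $1$, $v_t(s')$ and $0$. At most a fraction $1/\kappa$ of the iterations have $b_t<u'$. Jensen's inequality and Lemma~\ref{lem:prod} give, for $s\notin\cB_h$ and every action,
\begin{equation}
\label{eq:jensen}
 D(\bar\psi+e_0)\ge(\kappa-1)u'+(1-u')\PP(W\bar\psi).
\end{equation}
Let $x_h=\bar\psi_h+(H+1-h)e_0$. Define $X_h=W_h$ on $\cB_h$, and $X_h=\min\{W_h,\ x_hW_h+(H-h)\kappa\zeta\}$ elsewhere. We claim that everywhere
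\begin{equation}
\label{eq:X}
 X+g\ge(\kappa-1)u'+(1-u')\PP X.
\end{equation}
Where $X_h=W_h$, this follows from (I5) and $X\le W$. Elsewhere $x_h<1$, so $X+g\ge x_hD+(H-h)\kappa\zeta$. Using $\PP W\le D$ and $\PP(\cB_{h+1}\mid s,a)\le\zeta$, we also have
\[
 \PP X\le\PP(W\bar\psi)+(H-h)e_0D+(H-h)\kappa\zeta.
\]
These two bounds and \eqref{eq:jensen} give \eqref{eq:X}.

By (I4) and $V\le0$, we have $V-g\ge\cT^0_uV\ge\cT^0_{u'}V$. Adding \eqref{eq:X} shows that $V+X$ is a $(\kappa-1,u')$-supersolution. It lies between $V^*$ and $U$, so Lemma~\ref{lem:inv} gives $U'\le V+X$. With $Z_t=\nu_1(W_1\psi(v_{t,1}))$, property (I3) yields
\begin{equation}
\label{eq:eps}
 \epsilon_m\le\Big(\frac3\kappa+He_0\Big)\epsilon_{m-1}+\frac1J\sum_tZ_t+H\kappa\zeta.
\end{equation}

\emph{Step 2: on-policy bonuses.} Let $\rho_h$ belong to guarded $\pi_t$ and let $n=n_m$. By \eqref{eq:return} and \eqref{eq:mean},
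\[
 Z_t\le2\Lambda\,\nu_1(W_1v_{t,1})\le2\Lambda\sum_h\rho_h(\eta_tD+\kappa b_t).
\]
From \eqref{eq:bonus} and $D\le2\kappa$,
\[
 \eta_tD\le512\kappa\Lambda^2\min\Big\{1,\frac{z_t^2}{2\kappa D}\Big\},\qquad
 b_t\le6\sqrt{\frac\omega H\min\Big\{1,\frac{w_t^2}\omega\Big\}}+\min\Big\{1,\frac{w_t^2}\omega\Big\}.
\]
Bound each maximum over the pilot batches by a sum, and apply Lemma~\ref{lem:wls}(b) and Cauchy--Schwarz. Given the earlier iterations, the expectation of $Z_t$ is
\[
 \tO\Big(\sqrt{\tfrac dn\textstyle\sum_h\rho_h(\omega)}+dH/n\Big).
\]
By (I6) and Lemma~\ref{lem:guard}, the average of $\sum_h\rho_h(\omega)$ over $t$ is at most $4\cV_m+38\kappa H\epsilon_{m-1}$. Since $0\le Z_t\le\epsilon_{m-1}$, Lemma~\ref{lem:freedman} gives, outside a negligible event,
\[
 \frac1J\sum_tZ_t\le\frac{\iota_0}J\epsilon_{m-1}+\tO\Big(\sqrt{d\cV_m/n}+\sqrt{dH\epsilon_{m-1}/n}+dH/n\Big).
\]
The middle term in the bracket contributes at most $\epsilon_{m-1}/8+\tO(dH/n)$. Substitute into \eqref{eq:eps}, and use $3/\kappa\le1/16$, $He_0+\iota_0/J\le1/16$ and $\zeta\le2^{-M}\le d/n$.
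\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Epoch lengths are deterministic. Let $m^*<M$ be the number of epochs completed within $K$ episodes. Define $\overline\Gap$ and $\overline\Var$ by replacing each episode's contribution to $\Gap_K$ and $\Var^*_K$ by its expectation given the past and the policy, before the initial state is drawn.

Every policy of a completed epoch $m$ is played at least $n_m$ times, so $Jn_m\cV_m\le\overline\Var$. Lemma~\ref{lem:contract} then gives
\[
 n_m\epsilon_m\le\tfrac12n_{m-1}\epsilon_{m-1}+\tO\Big(\sqrt{d\,\overline\Var/J}+dH\Big)\qquad\text{for }1\le m\le m^*.
\]
Since $n_0\epsilon_0=\tO(d)$, we obtain $n_m\epsilon_m=\tO((d\,\overline\Var/J)^{1/2}+dH)$ for all $m\le m^*$.

The policies of epoch $j$ are played in $\tO(Jn_j)$ episodes altogether, including all replays. By Lemma~\ref{lem:guard},
\[
 \overline\Gap\le1+\tO\Big(J\sum_{j=1}^{m^*+1}n_j\epsilon_{j-1}\Big)=\tO\Big(\sqrt{dJ\,\overline\Var}+dHJ\Big).
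\]
By Lemma~\ref{lem:freedman}, outside a negligible event $\Gap_K\le2\overline\Gap+H\iota_0$ and $\overline\Var\le2\Var^*_K+4H\iota_0$. As $J=\tO(H\iota)$,
\[
 \Gap_K=\tO\big(\sqrt{d\iota H\Var^*_K}+d\iota H^2\big).
\]
Lemma~\ref{lem:couple} transfers this to the true run, and Lemma~\ref{lem:reduce} gives the regret bound.

There are at most $MJ$ policies and $\tO(J)$ batches. Fitting a batch costs $\mathcal O(d^2)$ per transition because $n_m\ge d$. Every function at a state is computed from the widths and estimates of these batches at that state, in time $\tO(Jd^2|\cA|)$. Multiplying by $KH$ gives the running time.
\end{proof}

\section{Proofs of Corollary~\ref{cor:first} and Proposition~\ref{prop:lower}}
\label{app:cor}

This appendix uses the original rewards.

\begin{proof}[Proof of Corollary~\ref{cor:first}]
Fix $\pi^k$ and $s^k_1$. The differences $V^{\pi^k}_{h+1}(s^k_{h+1})-[\PP_hV^{\pi^k}_{h+1}](s^k_h,a^k_h)$ are among the orthogonal increments of the Doob martingale of the return. So the episode's expected contribution to $\Var^\pi_K$ is at most the second moment of the return, which is at most $HV^*_1(s^k_1)$. Each contribution lies in $[0,H^3]$. By Lemma~\ref{lem:freedman}, outside a negligible event $\Var^\pi_K\le2H\sum_kV^*_1(s^k_1)+H^3\iota_0$. The last term adds $\tO(dH^2)$ to either regret bound.
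\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use a waiting state, as in \citet{domingues2021}. There are $d-2$ actions and three states: the initial waiting state, an absorbing good state with reward $1$, and an absorbing bad state. All other rewards are $0$. In the waiting state one action stays put and the others lead to the bad state, except that one hidden pair $(h,a)$ with $h\le H/2$ leads to the good state. Use a distinct standard basis vector for each action at the waiting state and for each absorbing state. This is a deterministic linear MDP of dimension $d$ with optimal value at least $H/2$.

Choose the hidden pair uniformly from the $N=(d-3)\lfloor H/2\rfloor\ge2$ candidates. An episode tries at most one candidate, and observations do not depend on the hidden pair until it is tried. So with probability at least $1/2$, the first $\lfloor N/2\rfloor$ episodes all return $0$. No return exceeds the optimal value. The expected regret is therefore at least $\lfloor N/2\rfloor H/4=\Omega(dH^2)$.
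\end{proof}

\section{Auxiliary Lemmas}

\subsection{Known Inequalities}

\begin{lemma}[Freedman's Inequality, \citealt{beygelzimer2011}]
\label{lem:freedman}
Let $X_t$ be martingale differences with $|X_t|\le B$, and fix $\eta\in(0,1/B]$ and $N>0$. With probability at least $1-e^{-N}$, all partial sums satisfy $\sum_tX_t\le\eta\sum_t\EE_{t-1}X_t^2+N/\eta$. In particular, for adapted $Z_t\in[0,B]$, each of
\[
 \sum_tZ_t\le2\sum_t\EE_{t-1}Z_t+BN,\qquad \sum_t\EE_{t-1}Z_t\le2\sum_tZ_t+4BN
\]
holds with probability at least $1-e^{-N}$.
\end{lemma}

\begin{lemma}[\citealt{achlioptas2003}]
\label{lem:jl}
Let $\bPi\in\RR^{p\times d}$ have independent uniform entries $\pm p^{-1/2}$. For fixed $\xb\in\RR^d$ and $\varepsilon\in(0,1)$, we have $|\|\bPi\xb\|_2^2-\|\xb\|_2^2|\le\varepsilon\|\xb\|_2^2$ with probability at least $1-2e^{-p\varepsilon^2/12}$.
\end{lemma}

\begin{lemma}[{\citealt[Lemmas~11 and~12]{abbasi2011}}]
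\label{lem:ellip}
If $\|\xb_k\|_2\le B$ and $\bSigma_k=\lambda\mathbf I+\sum_{i<k}\xb_i\xb_i^\top$, then $\sum_{k\le K}\min\{1,\|\xb_k\|^2_{\bSigma_k^{-1}}\}\le2d\ln(1+KB^2/(d\lambda))$. If $\bSigma\succeq\bar\bSigma\succ0$ and $\det\bSigma\le2\det\bar\bSigma$, then $\bar\bSigma^{-1}\preceq2\bSigma^{-1}$.
\end{lemma}

\subsection{Elementary Facts}

\begin{lemma}[Supersolutions]
\label{lem:super}
In the reduced MDP the following hold.
\begin{enumerate}
\item[\textup{(a)}] $\cT^c_uf$ is affine in $(c,f)$ and nondecreasing in both. It is nondecreasing in $u$ if $f\le c$. Minima and convex combinations of $(c,u)$-supersolutions are $(c,u)$-supersolutions. For $c\ge0$, so is the function equal to $c$ at all stages $h\le H$.
\item[\textup{(b)}] If $c\ge0$ and $F\le c$ is a $(c,u)$-supersolution, then $F$ is a $(c',u')$-supersolution for all $c'\le c$ and $u'\le u$, and $F\ge V^*$.
\item[\textup{(c)}] $\cT^{-1}_uV^*\le Q^*$. If $F$ is a $(c,u)$-supersolution and $\tau\in[0,1]$, then $V^*+\tau(F-V^*)$ is a $(\tau(c+1)-1,u)$-supersolution.
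\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:T} and $r\le0$. For (b), lower $u$ first and then $c$. Taking $u'=0$ gives $F\ge r+\PP F$, so $F\ge V^*$. Part (c) follows from $V^*\ge-1$ and affinity.
\end{proof}

For $h\in[H]$, let $\nu_{h+1}=\sum_{i=1}^d|\theta_{h,i}|$ be the sum of the total variation measures of the coordinates of $\bm\theta_h$. Definition~\ref{def:linear} gives $\PP_h(\cdot\mid s,a)\le\nu_{h+1}$ and $\nu_{h+1}(\cS)\le d^{3/2}$.

\begin{lemma}[Exceptional Sets]
\label{lem:except}
Let $h\ge2$, or let $h=1$ with i.i.d.\ initial states. Let $\cB\subseteq\cS$ be a random set determined before some episode, with $\Pr(s\in\cB)\le\poly\cdot\zeta^2$ for every $s$. Outside a negligible event, $\nu_h(\cB)\le\zeta$, and neither that episode nor a later one visits $\cB$ at stage $h$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\EE\nu_h(\cB)\le\poly\cdot\zeta^2$. Markov's inequality gives the first claim. Given the past, each of the at most $K$ episodes in question visits $\cB$ at stage $h$ with probability at most $\nu_h(\cB)$.
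\end{proof}

\begin{lemma}[Regression on One Batch]
\label{lem:wls}
Consider a batch of $n$ episodes with i.i.d.\ initial states, a stage $h$, a weight $\sigma^2$ and the resulting width $w$.
\begin{enumerate}
\item[\textup{(a)}] Suppose that, given the design $(\chi_h,s_h,a_h)$ of all episodes, the responses are independent, have means linear in $\bphi_i$, and have variances at most $\upsilon\sigma_i^2$. Wherever $w<\infty$, the estimate is conditionally unbiased with variance at most $\upsilon w^2$.
\item[\textup{(b)}] $\EE\,\rho_h(\min\{1,w^2/\sigma^2\})\le2d/n$, where $\rho_h$ belongs to the policy of the batch.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $\bphi^\top\bSigma^+\bSigma=\bphi^\top$ when $\bphi$ is in the range of $\bSigma$. The variance is at most $\upsilon\bphi^\top\bSigma^+\bSigma\bSigma^+\bphi=\upsilon w^2$. For (b), add an independent episode $0$ and put $\xb_i=\chi_h\bphi_i/\sigma_i$ for $i=0,\dots,n$. The leverages $\xb_i^\top(\bSigma+\xb_0\xb_0^\top)^+\xb_i$ are exchangeable and sum to at most $d$. When episode $0$ has $\chi_h=1$, its leverage is $y/(1+y)$ with $y=w^2/\sigma^2$, read as $1$ if $y=\infty$. Finally $\min\{1,y\}\le2y/(1+y)$.
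\end{proof}

\begin{lemma}[Return to the Original MDP]
\label{lem:reduce}
Let $a\ge1$ and $b\ge aH$. Suppose that $\Gap_K=\tO(\sqrt{a\Var^*_K}+b)$ holds in the reduced MDP on some event. On that event, outside a negligible one, the original MDP satisfies $\Regret(K)=\tO(\sqrt{a\Var_K}+bH)$.
\end{lemma}

\begin{proof}
Work first in the reduced MDP. Given $\pi^k$ and $s^k_1$, the episode's expected contribution to $\Gap_K$ equals its regret. By Lemma~\ref{lem:freedman}, $\Regret(K)\le2\Gap_K+4H\iota_0$.

Since $0\le V^*-V^{\pi^k}\le1$, we have $\VV V^*\le2\VV V^{\pi^k}+2\PP(V^*-V^{\pi^k})$. The expectation of $\PP(V^*-V^{\pi^k})$ at stage $h$ is the expected sum of the gaps after stage $h$, so it is at most the episode's regret. By Lemma~\ref{lem:freedman},
\[
 \Var^*_K\le2\Var^\pi_K+4H\,\Regret(K)+2H\iota_0.
\]
Substituting and using $aH\le b$ gives $\Regret(K)=\tO(\sqrt{a\Var^\pi_K}+b)$, in addition to the bound with $\Var^*_K$.

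Now restore the removed actions. The rescaled $Q^*_h$ of the full MDP is $2\sqrt d$-Lipschitz in $\bphi$, so two actions in one cube differ in value by at most $1/(HK)$. Pruning therefore lowers $V^*$ by at most $1/K$. It changes the regret by at most $1$ and leaves $\Var^\pi_K$ unchanged. The reduced $\Var^*_K$ is at most twice the full one plus $2H$. Finally, undoing the rescaling multiplies the regret by $H$ and the variances by $H^2$.
\end{proof}

\end{document}
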